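# Hidden Feedback in Pointwise Acyclic Causal Models: The Exact Limits of Jacobian DAG Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal graph of a nonlinear system can be read from a Jacobian, and it may then vary with the state. The CaDRe framework of Fu et al. (2025) develops its theory for a fixed directed acyclic graph (DAG), while its objective asks only for a DAG at each sample. We determine how much of acyclicity this pointwise constraint retains.

Fix bounds on the sensitivity of each variable to its own noise. We show that the smooth limits of pointwise acyclic models are characterized by one bound on the sign-real spectral radius of the shifted Jacobian. As the bounds widen, the limits include every feedback system whose Jacobian is bounded and has uniformly positive principal minors. No test detects the feedback in such a limit, even with interventions and observed latent variables. When all loops have the same sign, we also find the exact likelihood cost of hiding them. It is zero for positive loops and an explicit log-determinant for negative loops. At no further cost, the fitted graph can converge to any prescribed DAG. Consequently, the population likelihood with an $\ell_1$ Jacobian penalty selects the empty graph, even when the true graph is a fixed DAG.

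## 1 Introduction

Climate variables often influence one another in both directions, as when neighboring regions exchange heat. Most causal discovery methods nevertheless assume a DAG. An appealing compromise lets the DAG change with the state, so that influence runs one way at a time.

CaDRe (Fu et al., 2025) leads naturally to this compromise. Assuming a fixed DAG, its authors convert a nonadditive structural equation model (SEM) into a nonlinear independent component analysis (ICA) model. They express the graph through the mixing Jacobian (their Corollary 2) and state an identifiability result for it (their Theorem 3.6). Their objective applies acyclicity and sparsity penalties to this matrix at each sample, and they note that the fitted DAG may vary over time. How far can guarantees for a fixed DAG extend to this larger class?

One might expect a model without a cycle at any point to be unable to imitate an equilibrium loop. Consider, however,
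$$x_1=\tfrac13x_2+s_1,\qquad x_2=\tfrac13x_1+s_2 .$$
We construct smooth models, acyclic at **every** point, whose solutions converge to those of this system for every noise value and every hard intervention. Their sensitivities to the noise vary by a factor of two, and no smaller factor suffices.

Our contributions hold in every dimension.

1. We characterize the limits of pointwise acyclic models (Theorem 1).
2. We show that the same condition marks the boundary of testability (Theorem 2).
3. We compute the likelihood cost of hiding loops of one sign, and show that optimal approximations can display any DAG (Theorem 3).

## 2 Problem Setup

**Technical Notations.** Smooth means $C^\infty$. We write $J_f$ for a Jacobian, $J_S$ for the principal submatrix indexed by $S$, and $\|\cdot\|_1$ for the entrywise norm. A nonzero entry $(i,j)$ is an edge $j\to i$. The *gain* of a directed cycle is the product of its entries.

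**Data Generating Process.** A latent process $z_t$ modulates the noise of $d\ge2$ observed variables:
$$x_{t,i}=g_i(x_{t,-i},s_{t,i}),\qquad s_t\mid z_t\sim q(\cdot\mid z_t)=\textstyle\prod_i q_i(\cdot\mid z_t).$$
The noises at different times are independent given the latent path. We place no condition on the law of that path. The latent acts only through the noise, which is the case most favorable to ICA.

We describe the mechanisms by the equivalent equations $s_i=f_i(x)$. A *model* is a smooth map $f:\mathbb R^d\to\mathbb R^d$ with $\inf\partial_if_i>0$ for every $i$. Solving the $i$-th equation for $x_i$ recovers $g_i$, and $\partial g_i/\partial s_i=1/\partial_if_i$. The graph at $x$ is
$$\Gamma_f(x)=\frac{\partial g}{\partial x}(x,f(x))=I-\operatorname{diag}(J_f(x))^{-1}J_f(x).$$
A *hard intervention* fixes the coordinates outside a set $S$ and keeps the equations in $S$.

**Definition 1 (Pointwise Acyclic Models).** For $0<a\le b$, the class $\mathcal A(a,b)$ consists of the models for which $\Gamma_f(x)$ is acyclic and $a\le\partial_if_i(x)\le b$ for all $x$ and $i$. Let $\mathcal A$ be the union of these classes.

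Each $f\in\mathcal A$ has a smooth inverse $m$, by Lemmas A1 and A2. Since $J_f(x)$ is triangular after reordering, $\Gamma_f=I-\operatorname{diag}(J_m)J_m^{-1}$. This is the matrix that CaDRe penalizes.

## 3 Approximation Theory

**Overview of Theory.** Theorem 1 identifies the systems that pointwise acyclic models can imitate. Theorem 2 turns this into a statistical lower bound. Theorem 3 adds control of the likelihood and of the fitted graph. Complete proofs are in Appendix A.

### 3.1 The Closure of Pointwise Acyclic Models

For real $a\le b$, define
$$H(a,b)=\Big\{J:\ \text{every }\xi\ne0\text{ has an index }i\text{ with }\xi_i\ne0\text{ and }a\le\frac{(J\xi)_i}{\xi_i}\le b\Big\}.$$
Equivalently, the sign-real spectral radius (Rump, 1997) of $J-\frac{a+b}2I$ is at most $\frac{b-a}2$.

**Theorem 1 (Exact Closure).** *Let $0<a\le b$ and let $f:\mathbb R^d\to\mathbb R^d$ be smooth. The following are equivalent.*

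1. *$f$ is a pointwise limit of models in $\mathcal A(a,b)$.*
2. *$f$ is a locally uniform limit of models $f_n\in\mathcal A(a,b)$.*
3. *$J_f(x)\in H(a,b)$ for all $x$.*

*In case 2, the solutions of $f_n$ converge to those of $f$ for every noise value and every hard intervention. If $a<b$, the $f_n$ can be chosen so that no $\Gamma_{f_n}(x)$ contains two consecutive edges.*

**Discussion on the Condition.** For $a=b$, which corresponds to additive noise, $H(a,a)$ contains only matrices with acyclic off-diagonal support. For every $a<b$ it contains feedback, and membership is decided by $2^d$ determinants (Lemma A1). That lemma also shows that condition 3 holds for some $0<a<b$ whenever $J_f$ is bounded and its principal minors have a positive lower bound. In particular, a linear SEM $x=\Gamma x+s$ is a limit for some $(a,b)$ exactly when all principal minors of $I-\Gamma$ are positive.

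**Example 1.** Let $x_1=\gamma_1x_2+s_1$ and $x_2=\gamma_2x_1+s_2$, with gain $\gamma=\gamma_1\gamma_2<1$. The determinant conditions are
$$(1-a)^2\ge\gamma,\qquad(b-1)^2\ge\gamma,\qquad(1-a)(b-1)\ge-\gamma .$$
The smallest ratio $b/a$ that hides the loop is therefore
$$\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\quad\text{if }\gamma\ge0,\qquad\big(\sqrt{|\gamma|}+\sqrt{1+|\gamma|}\big)^2\quad\text{if }\gamma<0.$$

**Proof Sketch and Contributions.** Necessity follows from a two-point inequality that survives limits. For sufficiency, we connect each observed variable to an internal copy of the target system through a smooth switch. The switch approximately transmits values in both directions, yet at each point one of its two cross-derivatives is exactly zero. After the internal variables are eliminated, every observed variable is a source or a sink at each point.

### 3.2 The Boundary of Testability

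An *experiment* has finitely many time steps, each with a prescribed and possibly empty hard intervention. It reveals both $x_t$ and $z_t$.

**Theorem 2 (Undetectable Feedback).** *Let $0<a\le b$ and let $f$ be a model.*

*(i) Suppose $J_f\in H(a,b)$ everywhere and each density $q_i(\cdot\mid z)$ is bounded. In every experiment, a test of level $\alpha$ for the null hypothesis $\mathcal A(a,b)$ has power at most $\alpha$ against $f$. This holds even if $q$ and the latent law are known.*

*(ii) Suppose $J_f(x)\notin H(a,b)$ for some $x$, and the noise has a fixed, known, positive density. Then there are experiments and tests whose two error probabilities tend to zero, uniformly over $\mathcal A(a,b)$.*

Part (i) depends on the graph being allowed to vary. A fixed DAG is refuted in Example 1, for $\gamma\neq0$, by intervening on each variable and watching the other move.

### 3.3 The Likelihood Cost of Hiding Feedback

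The densities of the models in Theorem 1 can oscillate, so a likelihood might still reject them. Call a noise density $q$ *regular* if it is positive, continuously differentiable, and satisfies, for some $C$,
$$q(s)\le C(1+|s|)^{-d-2},\qquad|\nabla\log q(s)|\le C(1+|s|).$$
Gaussian densities are regular. Put $p_f=(q\circ f)\,|\det J_f|$, $\log^+=\max(\log,0)$, and
$$\Delta(f,q)=\mathbb E_{p_f}\big[\log^+\det(I-\Gamma_f(x))\big].$$

**Theorem 3 (Exact Cost and Arbitrary Fitted Graphs).** *Let $J_f$ be bounded, with values in $H(a,b)$ for some $0<a\le b$.*

*(i) If $f_n\in\mathcal A$ converge uniformly to $f$, then for every regular $q$,*
$$\liminf_n\mathrm{KL}(p_f\|p_{f_n})\ge\Delta(f,q).$$

*(ii) Suppose no $\Gamma_f(x)$ contains cycles with gains of both signs. Let $W$ be any matrix with acyclic support. There are $f_n\in\mathcal A$ converging uniformly to $f$ such that, for every regular $q$,*
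$$\mathrm{KL}(p_f\|p_{f_n})\to\Delta(f,q),\qquad \mathbb P_{p_f}(\Gamma_{f_n}=W)\to1,\qquad\mathbb E_{p_f}\|\Gamma_{f_n}-W\|_1\to0 .$$
*If there are no negative cycles, then $\Delta=0$ and these limits are uniform over regular densities with a common constant $C$.*

**Discussion on Assumptions.** The sign condition covers every two-variable system and every DAG. It also covers cooperative systems ($\Gamma_f\ge0$), such as heat exchange. In Example 1, a positive loop costs nothing and a negative loop costs exactly $\log(1+|\gamma|)$.

One sequence works for all regular $q$, and hence for all values of $z_t$ at once. So even for a true fixed DAG, no variability condition on these densities can force near-optimal fits in $\mathcal A$ to have nearly correct graphs.

**Proof Sketch.** An acyclic Jacobian has determinant equal to the product of its diagonal, so concavity of the logarithm gives (i). For (ii), we reduce $J_f$ to a diagonal matrix by rank-one steps that increase no principal minor. For positive loops these steps include Gaussian elimination, and they preserve the determinant. Each step is realized on most of the space by modifying $f$ in thin layers. The layers keep positive principal minors, so Theorem 1 removes their cycles. We then insert the edges of $W$ in topological order.

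## 4 Consequences for Estimation

Consider the population version of CaDRe's objective for the observed graph, with known latents and an exact likelihood:
$$\mathcal L(\hat f)=\mathbb E_z\,\mathrm{KL}\big(p_f(\cdot\mid z)\,\|\,p_{\hat f}(\cdot\mid z)\big)+\alpha\,\mathbb E\|\Gamma_{\hat f}\|_1+\beta\,\mathbb E\,\mathcal D(\Gamma_{\hat f}).$$
Here $\hat f$ ranges over models that are diffeomorphisms. The penalty $\mathcal D(\Gamma)=\operatorname{tr}[(I+\Gamma\circ\Gamma/d)^d]-d$, with $\circ$ the entrywise product, is nonnegative and vanishes on DAGs (Yu et al., 2019).

**Corollary 1 (Collapse to the Empty Graph).** *Let $f$ be as in Theorem 3, with no negative cycles, and let all $q(\cdot\mid z)$ be regular with a common constant. For all $\alpha>0$ and $\beta\ge0$, we have $\inf\mathcal L=0$. Every minimizing sequence satisfies $\mathbb E\|\Gamma_{\hat f}\|_1\to0$.*

*Proof.* All three terms are nonnegative. Theorem 3(ii) with $W=0$ sends their sum to zero. ∎

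Theorem 1 also shows how to keep feedback out. Acyclicity should be imposed at mismatched pairs $(x,s)$ as well as at the pairs with $s=f(x)$.

**Corollary 2 (A Closed Constraint).** *If smooth mechanisms $g^n$ have $\partial g^n/\partial x$ acyclic at all pairs $(x,s)$, then so does every smooth pointwise limit.*

*Proof.* Fix $s$ and apply Theorem 1 with $a=b=1$ to $x\mapsto x-g^n(x,s)$. Conclude by Lemma A1(i). ∎

## 5 Related Work

**Causal discovery through ICA.** Fu et al. (2025) build on Shimizu et al. (2006), Monti et al. (2020) and Reizinger et al. (2023). Montagna (2025) and Montagna and Locatello (2026) identify a fixed DAG from two auxiliary environments under conditions on the noise. These results assume exact equality of distributions. Our theorems concern approximate fits, and neither use nor contradict them.

**Acyclicity constraints.** Zheng et al. (2020) and Waxman et al. (2024) aggregate derivatives into one matrix before imposing acyclicity. The latter also use an expected $\ell_1$ Jacobian penalty, with a least-squares loss. Thompson et al. (2024) allow a linear DAG to depend on external features. In each case the DAG is fixed once the external context is fixed. Dependence on the values of the variables themselves goes back at least to Boutilier et al. (1996). We know of no earlier characterization of the limits of pointwise acyclic models, or of their likelihood cost.

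**Mathematical antecedents.** Local conditions for unique solutions are due to Gale and Nikaido (1965) and, for pointwise acyclic Boolean maps, to Shih and Dong (2005). Lemmas A1 and A2 are versions of known facts from the work of Rump (1997) and Gale and Nikaido, and we prove them for completeness. Approximation by rapid oscillation is the idea behind convex integration (Gromov, 1986), and Lemma A5 is the standard lamination construction (Müller, 1999). Deducing untestability from approximation by null models is also familiar (Shah and Peters, 2020). The new ingredients are the switch of Lemma A3 and its combination with minor-decreasing elimination.

## 6 Conclusion, Limitation, and Future Work

Under limits, a pointwise DAG constraint retains exactly the condition $J_f\in H(a,b)$, which admits feedback whenever $a<b$.

**Limitation and future work.** The approximations of a cyclic system have unbounded second derivatives. This is unavoidable, since a uniform bound would make the Jacobians converge. Our results therefore concern nonparametric classes and do not predict what a particular trained network returns. In Theorem 3 the sensitivity bounds widen with $n$, and the cost is taken over sequences converging to $f$. For systems with loops of both signs at one point we prove only the lower bound, and the exact cost remains open.

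## References

- Boutilier, C., Friedman, N., Goldszmidt, M., and Koller, D. (1996). Context-specific independence in Bayesian networks. *UAI*.
- Fiedler, M. and Pták, V. (1962). On matrices with non-positive off-diagonal elements and positive principal minors. *Czechoslovak Math. J.* 12.
- Fu, M., Huang, B., Li, Z., Zheng, Y., Ng, I., Chen, G., Hu, Y., and Zhang, K. (2025). Learning general causal structures with hidden dynamic process for climate analysis. arXiv:2501.12500; *ICML* 2026.
- Gale, D. and Nikaido, H. (1965). The Jacobian matrix and global univalence of mappings. *Math. Ann.* 159.
- Gromov, M. (1986). *Partial Differential Relations*. Springer.
- Montagna, F. (2025). On the identifiability of causal graphs with the invariance principle. arXiv:2510.13583.
- Montagna, F. and Locatello, F. (2026). Causal learning with the invariance principle. arXiv:2605.13589.
- Monti, R., Zhang, K., and Hyvärinen, A. (2020). Causal discovery with general non-linear relationships using non-linear ICA. *UAI*.
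- Müller, S. (1999). Variational models for microstructure and phase transitions. *Lecture Notes in Math.* 1713.
- Reizinger, P., et al. (2023). Jacobian-based causal discovery with nonlinear ICA. *TMLR*.
- Rump, S. (1997). Theorems of Perron–Frobenius type for matrices without sign restrictions. *Linear Algebra Appl.* 266.
- Shah, R. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.
- Shih, M.-H. and Dong, J.-L. (2005). A combinatorial analogue of the Jacobian problem in automata networks. *Adv. Appl. Math.* 34.
- Shimizu, S., Hoyer, P., Hyvärinen, A., and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.
- Thompson, R., Bonilla, E., and Kohn, R. (2024). Contextual directed acyclic graphs. *AISTATS*.
- Waxman, D., Butler, K., and Djurić, P. (2024). DAGMA-DCE: Interpretable, non-parametric differentiable causal discovery. arXiv:2401.02930.
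- Yu, Y., Chen, J., Gao, T., and Yu, M. (2019). DAG-GNN: DAG structure learning with graph neural networks. *ICML*.
- Zheng, X., Dan, C., Aragam, B., Ravikumar, P., and Xing, E. (2020). Learning sparse nonparametric DAGs. *AISTATS*.

## Appendix A: Theorem Proofs

### A.1 Preliminary Lemmas

**Lemma A1.**

*(i) A matrix with acyclic off-diagonal support and diagonal in $[a,b]$ belongs to $H(a,b)$. For $a=b$ there are no other members.*

*(ii) Principal submatrices of members of $H(a,b)$ belong to $H(a,b)$. If $a>0$, so do Schur complements, and $a^{|S|}\le\det J_S\le b^{|S|}$.*

*(iii) For $a<b$, we have $J\in H(a,b)$ if and only if all $2^d$ matrices obtained by taking each row from either $J-aI$ or $bI-J$ have nonnegative determinant.*

*(iv) Let $\Lambda\ge1$. If all $|J_{ij}|\le\Lambda$ and all principal minors are at least $1/\Lambda$, then $J\in H(a,1/a)$ for $a=c_d\Lambda^{-d-1}$. Here $c_d\in(0,1)$ depends only on $d$.*

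*Proof.* (i) Take the first index of $\operatorname{supp}\xi$ in a topological order. For the converse, suppose $J-aI$ has a cycle, possibly a self-loop, with vertex set $S$. Every row of $(J-aI)_S$ is nonzero, so a generic $\xi$ supported on $S$ violates the definition of $H(a,a)$.

(ii) For submatrices, restrict the support of $\xi$. In particular $J_{ii}\in[a,b]$. For the Schur complement of $J_{dd}$, extend a nonzero $\xi'\in\mathbb R^{d-1}$ to $\xi$ with $(J\xi)_d=0$. The index supplied by the definition is not $d$, because $0\notin[a,b]$, so it serves for $\xi'$. Iterating writes each principal minor as a product of pivots in $[a,b]$.

(iii) Let $N(\lambda)$ have $i$-th row $\lambda_i(J-aI)_i+(1-\lambda_i)(bI-J)_i$. The entry $(N(\lambda)\xi)_i$ vanishes for some $\lambda_i\in(0,1)$ exactly when $\xi_i=0$ or $(J\xi)_i/\xi_i\notin[a,b]$. Thus $J\in H(a,b)$ exactly when $\det N$ has no zero in $(0,1)^d$. This determinant is multi-affine and is positive at the center of the cube. It has no interior zero exactly when it is nonnegative at all vertices.

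(iv) Take $b=1/a$ in (iii) and divide the rows from $bI-J$ by $b$. The resulting matrix differs entrywise by at most $a\Lambda$ from one whose determinant is a principal minor of $J$, or $1$. The two determinants differ by at most $d\,d!\,(2\Lambda)^{d-1}a\Lambda$. This is at most $1/\Lambda$ for a suitable $c_d$. ∎

**Lemma A2.** *Let $f$ be smooth with $J_f\in H(a,b)$ everywhere, where $a>0$. Then $f$ and every slice $x_S\mapsto f_S(x_S,x_{S^c})$ are diffeomorphisms.*

*Proof.* By Lemma A1(ii), it suffices to prove that $f$ is bijective. We use induction on the dimension, the one-dimensional case being clear. Fix $s$. Since $\partial_df_d\ge a$, the equation $f_d(x)=s_d$ determines $x_d$ as a smooth function of the other coordinates on all of $\mathbb R^{d-1}$. Substitute it into the remaining equations. Their Jacobian is a Schur complement of $J_f$, so they have exactly one solution. ∎

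### A.2 Proof of Theorem 1

Clearly 2 implies 1.

**1 implies 3.** We claim that every $\tilde f\in\mathcal A(a,b)$ has the following property:
$$\text{for all }x\ne y\text{ there is }i\text{ with }x_i\ne y_i\text{ and }\frac{\tilde f_i(x)-\tilde f_i(y)}{x_i-y_i}\in[a,b].\tag{A1}$$
Suppose not. Let $S=\{i:x_i\ne y_i\}$, and let $D_i\notin[a,b]$ be the quotients for $i\in S$. With suitable signs, the map
$$u\in\mathbb R^S\ \longmapsto\ \big(\pm(\tilde f_i(u,x_{S^c})-D_iu_i)\big)_{i\in S}$$
is pointwise acyclic, with diagonal derivatives in a compact subinterval of $(0,\infty)$. It is injective by Lemmas A1(i) and A2. But it takes the same value at $x_S$ and $y_S$, a contradiction.

Property (A1) passes to pointwise limits. Taking $y=x+t\xi$ and letting $t\to0$ gives $J_f(x)\in H(a,b)$.

**3 implies 2.** We first build the switch.

**Lemma A3 (One-Way Switch).** *For all $L>1$ and $h>0$ there are smooth functions $U(x,t)$ and $V(x,t)$ on $\mathbb R^2$, with bounded gradients, such that*
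$$|U-t|\le2h,\quad|V-x|\le2h,\quad|U_x|\le L,\quad|V_t|\le L,\quad U_tV_x\equiv0 .$$

*Proof.* By the scaling $U\mapsto hU(x/h,t/h)$, and likewise for $V$, we may take $h=1$. Choose $\delta\in(0,1/4)$ with $L(1-2\delta)>1$. We use three smooth functions.

- The staircase $\sigma=\sigma_\delta$ is nondecreasing, satisfies $\sigma(t+1)=\sigma(t)+1$, and equals $1/2$ on $[\delta,1-\delta]$. Thus $|\sigma(t)-t|\le1$.
- The square wave is $v(t)=2(-1)^k(\sigma(t)-k)$ for $|t-k|\le1/2$ and $k\in\mathbb Z$. Its pieces agree near the half-integers, and $|v|\le1$.
- The triangle wave $w$ satisfies $w(t+1)=-w(t)$, $|w|\le1/2$ and $|w'|\le L$, and equals $1/2$ on $[-\delta,\delta]$. It exists by the choice of $\delta$.

Set
$$U(x,t)=\sigma(t)+v(t)w(x),\qquad V(x,t)=\sigma(x)-v(x)w(t).$$
The bounds are immediate. If $U_tV_x\ne0$, then $t$ is within $\delta$ of an integer $k$, and $x$ is within $\delta$ of an integer $j$. At such a point,
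$$U_t=\sigma'(t)\big(1+(-1)^{j+k}\big),\qquad V_x=\sigma'(x)\big(1-(-1)^{j+k}\big).$$
One of these is zero. ∎

If $a=b$, then $f\in\mathcal A(a,a)$ by Lemma A1(i). Let $a<b$, and put $c=(a+b)/2$ and $r=(b-a)/2$. The maps $\kappa f(x)+(1-\kappa)cx$ converge locally uniformly to $f$ as $\kappa\uparrow1$. We may therefore assume that
$$J_f-cI\in H(-\kappa r,\kappa r)\quad\text{everywhere, for some }\kappa\in(0,1).\tag{A2}$$
Choose $L>1$ with $\theta=\kappa L^2<1$, and put $F(y)=(L/r)(f(y)-cy)$. Then $J_F\in H(-\kappa L,\kappa L)$. Apply $U$ and $V$ coordinatewise, and regard their partial derivatives as diagonal matrices.

For fixed $x$, the map $y\mapsto y-V(x,F(y))$ has Jacobian $I-V_tJ_F$. Since $|V_t|\le L$, this matrix belongs to $H(1-\theta,1+\theta)$. By Lemma A2, the equation
$$y=V(x,F(y))$$
has a unique solution $y(x)$. It is smooth by the implicit function theorem. Define
$$f_h(x)=cx+\frac rL\,U\big(x,F(y(x))\big).$$
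We have $|y(x)-x|_\infty\le2h$, and hence
$$|f_h(x)-f(x)|_\infty\le|f(y(x))-f(x)|_\infty+2(c+r)h .$$
So $f_h\to f$ locally uniformly as $h\to0$. Differentiation gives
$$J_{f_h}=cI+\frac rL\big(U_x+U_tMV_x\big),\qquad M=J_F(I-V_tJ_F)^{-1}.\tag{A3}$$
An edge $j\to i$ requires $(U_t)_{ii}\ne0$ and $(V_x)_{jj}\ne0$. Since $U_tV_x=0$, no vertex has both an incoming and an outgoing edge. For the same reason, $U_tMV_x$ has zero diagonal. The diagonal of $J_{f_h}$ therefore lies in $[c-r,c+r]$, and $f_h\in\mathcal A(a,b)$.

**Remark A.** Suppose (A2) holds and $J_f$ is bounded. Then $|f_h-f|=O(h)$ uniformly. Also $J_{f_h}$ is bounded, because $\det(I-V_tJ_F)\ge(1-\theta)^d$. Finally, if $J_f$ is diagonal within sup-distance $2h$ of $x$, then $J_{f_h}(x)$ is diagonal by (A3).

**Convergence of solutions.** Let $\phi_n\to\phi$ be corresponding slices of $f_n$ and $f$. They are diffeomorphisms by Lemma A2. Fix $s$ and a closed ball centered at $s$. For large $n$, the map $u\mapsto s+u-\phi_n(\phi^{-1}(u))$ sends this ball into itself. By Brouwer's theorem it has a fixed point $u$, and then $\phi_n^{-1}(s)=\phi^{-1}(u)$. The ball can be arbitrarily small, so $\phi_n^{-1}(s)\to\phi^{-1}(s)$. ∎

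### A.3 Proof of Theorem 2

(i) Take $f_n$ from Theorem 1 and condition on the latent path. The solutions converge for each noise value, so the joint laws of the non-intervened coordinates converge weakly. At a time with free set $S$, their density is
$$\det(J_{f_n})_S\prod_{i\in S}q_i(f_{n,i}(x)\mid z_t)\le b^{|S|}\prod_{i\in S}\sup q_i(\cdot\mid z_t).$$
The joint densities thus have a common bound, which also holds for $f$.

Let $\psi$ be a measurable test with values in $[0,1]$. By tightness, some ball carries nearly all the mass of every one of these laws. Approximate $\psi$ in $L^1$ on that ball by a continuous function with values in $[0,1]$. The density bound and weak convergence give $\mathbb E_{f_n}[\psi\mid z]\to\mathbb E_f[\psi\mid z]$. Dominated convergence then yields $\mathbb E_f\psi=\lim_n\mathbb E_{f_n}\psi\le\alpha$.

(ii) Let $\xi$ witness $J_f(x)\notin H(a,b)$. For small $t\neq0$, the pair $x$ and $y=x+t\xi$ violates (A1) for $f$. Let $Q_i$ be the distribution function of $s_i$. When all other coordinates are fixed at $x_{-i}$, the $i$-th variable is at most $x_i$ with probability $Q_i(f_i(x))$. The same holds at $y$.

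Each $Q_i$ is a homeomorphism onto $(0,1)$, and violating (A1) at $(x,y)$ is an open condition. So these $2d$ probabilities, under any null model, stay a fixed positive distance from their values under $f$. Repeating the $2d$ interventions and applying Hoeffding's inequality proves the claim. ∎

### A.4 Proof of Theorem 3(i)

Write $p=p_f$ and $p_n=p_{f_n}$. The last paragraph of Section A.2 shows that $p_n\to p$ weakly. Let $\varphi\in C_c^\infty$ with $0\le\varphi\le1$. Since $p\log(p/p_n)\ge p-p_n$,
$$\mathrm{KL}(p\|p_n)\ge\int\varphi\,p\log\frac p{p_n}+\int\varphi\,(p_n-p).$$
The last integral tends to zero. Acyclicity gives $\det J_{f_n}=\prod_i\partial_if_{n,i}$. Using $\log u\le u-1$, we obtain
$$\log\frac p{p_n}\ge\log\frac{q\circ f}{q\circ f_n}+\log\det(I-\Gamma_f)-\sum_i\frac{\partial_i(f_{n,i}-f_i)}{\partial_if_i}.$$
Integrate against $\varphi p$. The first term tends to zero by uniform convergence, and the sum does so after integration by parts. Hence
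$$\liminf_n\mathrm{KL}(p\|p_n)\ge\int\varphi\,p\log\det(I-\Gamma_f).$$
Let $\varphi$ increase to the indicator of the open set $\{\det(I-\Gamma_f)>1\}$. ∎

### A.5 Proof of Theorem 3(ii)

**Lemma A4 (Minor-Decreasing Elimination).** *Let $J\in H(a,b)$ with $a>0$, and suppose the cycles of $\Gamma=I-\operatorname{diag}(J)^{-1}J$ all have one sign. There is a chain $J=C_0,\dots,C_\ell=D$, with $\ell\le d^2$, in which each step has rank at most one and increases no principal minor. The matrix $D$ is diagonal with entries in $[a,b]$, and*
$$\log\det D=\log\det J-\log^+\det(I-\Gamma).$$
*The entries of the chain are bounded in terms of $d$, $a$ and $\|J\|_1$. If there are no negative cycles, then $\det(I-\Gamma)\le1$.*

*Proof.* The permutation expansion of the determinant reads
$$\det J_S=\prod_{i\in S}J_{ii}\ \sum_{\mathcal C}\ \prod_{c\in\mathcal C}\big(-\operatorname{gain}(c)\big),$$
where $\mathcal C$ ranges over sets of vertex-disjoint cycles in $S$, including the empty set.

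*Negative cycles.* All terms are nonnegative, so $\det(I-\Gamma)\ge1$. Delete the off-diagonal entries one row at a time. Each deletion only removes terms, and we reach $D=\operatorname{diag}(J)$.

*Positive cycles.* First delete, one at a time, the edges that lie on no cycle. This changes no principal minor and leaves a disjoint union of strongly connected components. Choose a root in each component. Closed walks have positive gain, so all walks from the root to a vertex $i$ have the same sign $\pi_i$. An edge $j\to i$ then has sign $\pi_i\pi_j$. Conjugation by $\operatorname{diag}(\pi)$ preserves ranks and principal minors, so we may assume that all off-diagonal entries of $J$ are nonpositive.

We use the following theorem of Fiedler and Pták (1962): a matrix with nonpositive off-diagonal entries and positive principal minors has an entrywise nonnegative inverse.

Let $C$ be such a matrix. Clear the off-diagonal part of column $k$ by subtracting $C_{ik}/C_{kk}$ times row $k$ from each row $i\ne k$. This is a rank-one step, and the result $C'$ has nonpositive off-diagonal entries. Principal minors that contain $k$ are unchanged. For $k\notin S$,
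$$0<\det C'_S=\frac{\det C_{S\cup\{k\}}}{C_{kk}}=\det C_S\Big(1-\frac{C_{kS}C_S^{-1}C_{Sk}}{C_{kk}}\Big)\le\det C_S .$$
Perform this step for $k=1,\dots,d$. Cleared columns stay cleared, so we reach a diagonal $D$ with $\det D=\det J$. Its entries are the ratios of successive leading principal minors of $J$, which lie in $[a,b]$ by Lemma A1(ii). They are also the only divisors used, which bounds the chain. Finally, $D_{ii}\le J_{ii}$ gives $\det(I-\Gamma)\le1$. ∎

**Lemma A5 (Lamination).** *Let $C-C'=uv^\top$, let $Q$ be an open cube, and let $0<\tau<1/4$ and $\eta>0$. There is $\psi\in C_c^\infty(Q;\mathbb Ru)$ with $|\psi|\le\eta$ such that $C+J_\psi$ is everywhere within $\eta$ of the segment*
$$\{C'+t(C-C'):0\le t\le1/\tau\}.\tag{A4}$$
*Moreover, $C+J_\psi=C'$ on finitely many disjoint cubes that fill a fraction at least $1-4\tau$ of $Q$.*

*Proof.* Assume $C\ne C'$. Take a smooth $1$-periodic $\lambda$ with $0\le\lambda\le1/\tau$ and mean one, supported modulo $1$ in an interval of length $2\tau$. Let $\Theta$ be a periodic primitive of $\lambda-1$. Let $\chi\in C_c^\infty(Q;[0,1])$ equal one on a subcube of volume fraction $1-\tau$. For $\psi=\chi\,u\,\Theta(nv^\top x)/n$,
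$$C+J_\psi=C'+\big(1-\chi+\chi\lambda(nv^\top x)\big)(C-C')+O(1/n).$$
This equals $C'$ on the interior of the set where $\chi=1$ and $\lambda=0$. For large $n$, that open set has volume fraction greater than $1-4\tau$. Exhaust it by cubes. ∎

**The construction.** Fix a small $\varepsilon>0$. Constants denoted by $K$ depend only on $f$, $a$, $b$ and $W$. A *cell* is a unit lattice cube. Let $\Omega=[-R,R]^d$ with $R=\lceil1/\varepsilon\rceil$. Call a finite family of disjoint cubes *full* if it covers all but volume $K\varepsilon$ of each cell in $\Omega$. Every modification below can be made arbitrarily small in the uniform norm, and we keep their total below $\varepsilon$.

*Step 1: Make the map locally affine.* Divide $\Omega$ into cubes $Q$ of side $1/n$. On each one, replace $f$ by $f+\chi_Q(T_Q-f)$. Here $T_Q$ is the affine Taylor approximation at the center. The cutoff $\chi_Q\in C_c^\infty(Q;[0,1])$ equals one on the concentric cube of side $(1-\varepsilon)/n$, and $|\nabla\chi_Q|\le Kn/\varepsilon$. The change tends to zero in $C^1$ as $n\to\infty$. Fix a large $n$.

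*Step 2: Make the Jacobian diagonal on most of the space.* On each affine cube, follow the chain of Lemma A4. At each step, apply Lemma A5 with $\tau=\varepsilon$ inside the cubes produced by the previous step.

Along (A4), each principal minor is affine in $t$, because the direction has rank one. It is nondecreasing in $t$ by Lemma A4, so it is at least $\det D_S\ge a^{|S|}$. With small enough tolerances, we obtain a smooth map $f^1$ whose Jacobian has entries at most $K/\varepsilon$ in absolute value and principal minors at least $1/K$. By Lemma A1(iv),
$$J_{f^1}\in H\big(8\omega,1/(8\omega)\big)\quad\text{everywhere, with }\omega=\varepsilon^{d+1}/K .$$
On each cube $Q$ of a full family, $J_{f^1}$ is a constant diagonal matrix $D$ with entries in $[a,b]$. By uniform continuity on $\Omega$, a large enough $n$ in Step 1 also ensures that
$$\log\det J_f(x)-\log\det D\le\log^+\det(I-\Gamma_f(x))+\varepsilon\qquad(x\in Q).\tag{A5}$$

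Let $Q''\subset Q'\subset Q$ be concentric cubes with side ratios $1-2\varepsilon$ and $1-\varepsilon$. Fix cutoffs $\chi_1,\dots,\chi_d\in C_c^\infty(Q';[0,1])$ that equal one on $Q''$ and whose gradients are supported in pairwise disjoint nested shells.

*Step 3: Remove all cycles.* Condition (A2) holds for $f^1$ with the interval $[4\omega,1/\omega]$. Section A.2 and Remark A give $f^2\in\mathcal A(4\omega,1/\omega)$ with bounded Jacobian and $|f^2-f^1|=O(h)$. For small $h$, its Jacobian is diagonal on every $Q'$. Constants in $O(h)$ may depend on everything fixed in Steps 1 and 2.

*Step 4: Make the edges negligible.* Put $k(x)=f^2(x)-2\omega x$. Using the staircase of Lemma A3 with a new parameter $\delta$, define
$$f^3_i(x)=2\omega x_i+h\,\sigma_\delta\big(k_i(x)/h\big).$$
This creates no new edges, and $|f^3-f^2|_\infty\le h$ for every $\delta$. The diagonal derivatives are bounded and at least $2\omega$.

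Since $\partial_ik_i\ge2\omega$, the entries in row $i$ of $\Gamma_{f^3}$ are bounded by $\sup\|J_k\|_1/(2\omega)$, independently of $\delta$. They vanish unless $k_i/h$ is within $\delta$ of an integer. Because $2\omega\le\partial_ik_i\le1/\omega$, integration along the $i$-th coordinate shows that this event occupies volume $O(\delta)$ in each cell, uniformly over cells. Once $h$ has been fixed in Step 5, choose $\delta$ so that $\|\Gamma_{f^3}\|_1$ has integral at most $\varepsilon$ over every cell.

*Step 5: Restore the diagonal.* On each $Q'$, set
$$f^4_i=f^3_i+\chi_i\,(f^1_i-f^3_i),$$
and put $f^4=f^3$ elsewhere. On $Q'$, both $J_{f^1}$ and $J_{f^3}$ are diagonal with entries at least $2\omega$. Row $i$ of $J_{f^4}$ is a convex combination of their $i$-th rows, plus $(f^1_i-f^3_i)\nabla\chi_i$. This last term is $O(h)$, uniformly in $\delta$.

At any point, at most one $\nabla\chi_i$ is nonzero. All edges then enter a single vertex, so there is no cycle. Fix $h$ small enough that, on every $Q'$, the diagonal is at least $\omega$ and $\|\Gamma_{f^4}\|_1\le\varepsilon$. On $Q''$ we now have $J_{f^4}=D$.

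*Step 6: Insert $W$.* Number the vertices in a topological order of $W$, and write $W_i$ for its $i$-th row. Inside the cubes $Q''$, apply Lemma A5 successively for $i=1,\dots,d$, with $\tau=\varepsilon^2$. At stage $i$, the matrix $C'$ is the current Jacobian with row $i$ replaced by $(1-\varepsilon)D_{ii}(e_i^\top-W_i)$.

Only the $i$-th component of the map changes at this stage. Vertex $i$ has no outgoing edge yet, and the other rows form a subgraph of $W$. So acyclicity is preserved everywhere. Along (A4), row $i$ equals
$$D_{ii}\big[(1-\varepsilon+t\varepsilon)\,e_i^\top+(1-\varepsilon)(t-1)\,W_i\big].$$
With small tolerances, the diagonal therefore stays above $a/2$, and $\|\Gamma\|_1\le K/\varepsilon$. The final cubes fill all but a fraction $4d\varepsilon^2$ of $Q''$. On them the Jacobian is $(1-\varepsilon)D(I-W)$, so $\Gamma=W$.

Call the resulting map $f_\varepsilon$. It belongs to $\mathcal A$, satisfies $\det J_{f_\varepsilon}\ge\omega^d$, and does not depend on $q$.

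**The estimates.** Let $q$ be regular, and now let $K$ depend also on its constant $C$. Both $J_f$ and $J_f^{-1}$ are bounded, so $f$ is bi-Lipschitz and $p_f(x)\le K(1+|x|)^{-d-2}$. Consequently $\mathbb P(\Omega^c)\le K\varepsilon$. Also, a nonnegative function with integral at most $\eta$ over each cell has expectation at most $K\eta$.

The final cubes form a full family, so their complement has probability at most $K\varepsilon$. This gives
$$\mathbb P(\Gamma_{f_\varepsilon}\ne W)\le K\varepsilon .$$
Outside the final cubes, the integral of $\|\Gamma_{f_\varepsilon}\|_1$ over a cell is at most $2\varepsilon+(K/\varepsilon)\,4d\varepsilon^2$, by Steps 4–6. Hence
$$\mathbb E\|\Gamma_{f_\varepsilon}-W\|_1\le K\varepsilon .$$
Finally,
$$\mathrm{KL}(p_f\|p_{f_\varepsilon})=\mathbb E\log\frac{q\circ f}{q\circ f_\varepsilon}+\mathbb E\log\frac{\det J_f}{\det J_{f_\varepsilon}} .$$
The first term is at most $K\varepsilon$, by regularity and $|f_\varepsilon-f|\le\varepsilon$. In the second term, the final cubes contribute at most $\Delta(f,q)+K\varepsilon$, by (A5). On their complement the integrand is at most $d\log(b/\omega)$. Therefore
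$$\mathrm{KL}(p_f\|p_{f_\varepsilon})\le\Delta(f,q)+K\varepsilon\log(1/\varepsilon).$$
Let $\varepsilon\to0$ and apply part (i). If there are no negative cycles, then $\Delta=0$ by Lemma A4, and the three bounds depend on $q$ only through $C$. ∎
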